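# Near-Bayesian Regret with Logarithmic Memory for Online Learning of Log-Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential prediction under log loss with a model whose likelihood is log-concave in its parameter. The Bayesian mixture has logarithmic regret on every data sequence, but it must remember all the data. Small-memory algorithms with comparable regret are known only for special losses. We give an algorithm, TAPIR, that works for all such models, with no assumption of smoothness, curvature or low rank. Given a log-concave prior and a budget $D$, it stores $O(D)$ weighted examples and one vector. Its expected regret is $O(D\log T)$ against every distribution within relative entropy $D$ of the prior, with constants independent of the dimension and the losses. For $d$ parameters and losses of polynomially bounded range, this gives regret $O(d\log^2T)$ from $O(d\log T)$ examples. We extend the guarantee to hold with high probability against adaptive adversaries, and give a version that draws $\tilde O(d)$ log-concave samples per round.

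**Keywords:** Online Learning, Bayesian Prediction, Bounded Memory, Log-Concave Measures

## 1 Introduction

We study sequential probability assignment with a parametric model $P(y\mid x,u)$. In each of $T$ rounds, a learner sees a context $x_t$ and announces a density for the label. It then pays the negative logarithm of that density at the observed label $y_t$. Its regret is its total loss minus that of the best parameter $u\in\mathbb R^d$. The data are arbitrary, and we assume only that the likelihood is log-concave in $u$. This covers exponential families in their natural parametrization, such as conditional random fields and Gaussian graphical models. It also covers probit regression and nonsmooth models such as regression with Laplace noise.

The statistical side of the problem is classical. The Bayesian mixture with prior $\pi$ has regret at most $\mathrm{KL}(\rho\|\pi)$ against every distribution $\rho$ over parameters. If the parameter set is bounded and each loss varies by at most $G$ on it, the regret against the best parameter is $O(d\log(GT))$. Outside conjugate families, however, the posterior is described by the whole data set.

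Chérief-Abdellatif et al. (2019) asked whether approximate inference can preserve the worst-case guarantees of the Bayesian mixture. Their bounds are of order $\sqrt T$ unless the losses are strongly convex. Approximating the log-likelihood uniformly does not help: already for logistic regression, this can require $\Omega(T/\log T)$ examples (Munteanu et al., 2018). To our knowledge, it was open whether regret and memory can both be polylogarithmic in $T$ for general log-concave models, even with an arbitrary polynomial dependence on $d$.

Our first contribution answers this question. TAPIR (Tempered Approximate Posterior with Importance-weighted Replay) stores $O(D)$ examples and has expected regret $O(D\log T)$ against every $\rho$ with $\mathrm{KL}(\rho\|\pi)\le D$. Thus the quantity that bounds the Bayesian regret also bounds the number of examples one needs to keep. The algorithm replaces most losses by a tangent plane and retains a random few with importance weights. Each retained example earns a fixed amount of negative regret, which pays for emptying the buffer when it fills.

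The main difficulty is that a convex loss can be affine on most of the posterior mass and arbitrarily steep on the rest. The learner cannot afford to store all such losses, so its prediction must avoid their steep parts without knowing where they are. The prediction must also be spread out enough to do well on linear losses. We use stochastic localization to construct a distribution with both properties, at a cost independent of the dimension.

Our second contribution makes the guarantee robust. We obtain the same regret with high probability against adaptive adversaries, using a polylogarithmically larger buffer. At the price of a further factor $O(\log d)$, all exact integration in the algorithm can be replaced by sampling.

| Algorithm | Losses | Regret | Memory |
|---|---|---|---|
| Bayesian mixture | all convex | $O(d\log(GT))$ | $T$ examples |
| Online variational inference | convex, Lipschitz | order $\sqrt T$ | $O(d^2)$ numbers |
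| Online Newton Step | exp-concave, Lipschitz | $O(d\log T)$, gradient-dependent | $O(d^2)$ numbers |
| AIOLI | logistic, $\lVert u\rVert\le B$ | $O(dB\log(BT))$ | $O(d^2)$ numbers |
| BISONS | portfolio | $O(d^2\log^2T)$ | $O(d^2)$ numbers |
| arXiv:2612.38058 | portfolio | $O(d\log T)$ | $\mathrm{poly}(d)$ numbers |
| **TAPIR** | **all convex** | $O(d\log(GT)\log T)$ | $O(d\log(GT))$ **examples** |

*Table 1: Regret and memory on bounded parameter sets in dimension $d$.*

**Related work.** Worst-case analyses of Bayesian prediction include Vovk (1990) and Kakade and Ng (2004). For logistic regression, Foster et al. (2018) and Di Gennaro et al. (2026) implement the mixture in time polynomial in the horizon. Lee et al. (2019) sample from evolving log-concave posteriors quickly, under smoothness and stability assumptions. Ohn (2026) studies fast rates for approximate posteriors. Bayesian coresets (Huggins et al., 2016) also keep weighted examples, but aim to approximate the posterior, which our algorithm does not attempt.

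Known small-memory algorithms with logarithmic regret use the structure of particular losses. Online Newton Step (Hazan et al., 2007) and AIOLI (Jézéquel et al., 2020) use quadratic lower bounds, and their regret is polynomial in the scale of the problem. For portfolios, BISONS (Zimmert et al., 2022) removes this dependence with memory independent of $T$. The preprint arXiv:2612.38058 attains the optimal order of regret for portfolios, so it is sharper than our bound in that special case.

**Notation.** We write $q(\varphi)=\int\varphi\,dq$. If $q$ has covariance $\Sigma$, then $\|z\|_q=(z^\top\Sigma^{-1}z)^{1/2}$. The gauge of a convex set $C$ about an interior point $c$ is
$$\gamma_{C,c}(u)=\inf\{r>0:\ c+(u-c)/r\in C\}.$$
Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides factors polylogarithmic in $d,T,G,1/\delta$. Throughout, $T\ge2$, $D\ge1$, and
$$L=\log(2T),\qquad A=300L,\qquad \lambda=2^{-11}.$$
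We have not optimized the constants.

## 2 Problem setting

**Prediction with convex losses.** Let $\pi$ be a log-concave probability density that is positive exactly on an open convex set $\Theta\subseteq\mathbb R^d$. We assume that its Laplace transform is finite everywhere, as it is for Gaussian and compactly supported priors. In round $t$, the learner chooses a distribution $\nu_t$ on $\Theta$, receives a convex function $f_t:\Theta\to\mathbb R$, and pays
$$\mathrm{mix}(\nu_t,f_t)=-\log\nu_t(e^{-f_t}).$$
Its regret against a distribution $\rho$ is
$$\mathrm{Reg}(\rho)=\sum_{t=1}^T\big(\mathrm{mix}(\nu_t,f_t)-\rho(f_t)\big).$$
We write $\mathrm{Reg}(u)$ when $\rho$ is the point mass $\delta_u$. If $\mathrm{KL}(\rho\|\pi)<\infty$, then $\rho$ has a finite mean, so $\rho(f_t)>-\infty$. If some $\rho(f_t)=+\infty$, all our bounds hold trivially.

An *oblivious* adversary fixes the losses in advance. An *adaptive* adversary chooses $f_t$ after seeing the entire past, including $\nu_t$.

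**Log-concave models.** Take $f_t(u)=-\log P(y_t\mid x_t,u)$ and predict with $\int P(\cdot\mid x_t,u)\,d\nu_t(u)$. The log loss is then exactly $\mathrm{mix}(\nu_t,f_t)$, and storing $f_t$ means storing the example $(x_t,y_t)$. We measure memory by the examples and real numbers carried between rounds.

## 3 Algorithm

TAPIR maintains a convex surrogate $F$ for the cumulative loss, and the tempered posterior $q\propto\pi e^{-F/K}$. It predicts mostly with a narrower distribution derived from $q$.

**Definition 1.** Let $q$ be a log-concave density on $\Theta$ with mean $m$ and covariance $\Sigma$, and let $K\ge100A$. A distribution $\mu$ on $\Theta$ is a *$K$-core* of $q$ if
$$\int_{m+\lambda(C-m)}e^{\langle g,v-m\rangle}\,d\mu(v)\ \ge\ \Big(1-\frac1T\Big)\,e^{g^\top\Sigma g/K}\tag{1}$$
for every convex Borel set $C\subseteq\Theta$ with $q(C)\ge4/5$ and every $g$ with $g^\top\Sigma g\le(5A)^2$.

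Section 5 shows that one value $K=O(\log T)$ works for every $q$ in every dimension.

> **Algorithm 1: TAPIR**
>
> **input:** $T$, $\pi$, budget $D$, temperature $K$, step $w\in(0,L]$.
>
> **initialize:** $F=0$, an empty buffer, and capacity $n=\lceil80KD/w\rceil$.
>
> **for** $t=1,\dots,T$:
>
> 1. Let $q_t\propto\pi e^{-F/K}$, with mean $m_t$ and $K$-core $\mu_t$. Choose a pivot $c_t\in\Theta$ with $\|c_t-m_t\|_{q_t}\le\lambda/8$.
> 2. Play $\nu_t=(1-\frac1T)\mu_t+\frac1{2T}q_t+\frac1{2T}\delta_{c_t}$ and receive $f_t$.
> 3. Let $z_t=q_t\{f_t>f_t(c_t)+A\}$. Declare the round *large* or *small*, so that $z_t\ge0.02$ in large rounds and $z_t\le0.04$ in small rounds.
> 4. In a large round, set $\hat f_t=f_t$ and $\xi_t=1$. In a small round, construct $\hat f_t$ and $\xi_t$ by (2) and (3).
> 5. Set $F\leftarrow F+\hat f_t$. If $\xi_t=1$, add $f_t$ to the buffer.
> 6. If the buffer holds $n$ losses, empty it and set $F=0$.

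In a small round, choose $g_t\in\partial f_t(c_t)$ and split the loss into a tangent and a remainder:
$$\ell_t(u)=f_t(c_t)+\langle g_t,u-c_t\rangle,\qquad h_t=f_t-\ell_t\ge0.$$
Measure the remainder by a level $\sigma_t\ge0$ such that, for $U\sim q_t$,
$$\Pr\Big[h_t\Big(\frac{c_t+U}2\Big)\ge\sigma_t\Big]\ge\frac1{10},\qquad \Pr\Big[h_t\Big(\frac{c_t+U}2\Big)>\sigma_t\Big]\le\frac15.\tag{2}$$
The *penalty* is $\phi_t=h_t/\sigma_t$, or zero if $\sigma_t=0$. Now set
$$w_t=\max\Big\{w,\frac{\sigma_t}2\Big\},\quad p_t=\frac{\sigma_t}{2w_t},\quad \xi_t\sim\mathrm{Bernoulli}(p_t),\quad \hat f_t=\ell_t+\xi_tw_t\phi_t.\tag{3}$$

The tolerances leave room for estimation. The *exact version* takes $c_t=m_t$, compares $z_t$ with $0.03$, uses the $0.85$-quantile in (2), and chooses subgradients by a fixed rule. An *epoch* is a maximal run of rounds between resets.

**Theorem 2.** *There is $K=O(\log T)$ such that the exact version of TAPIR with $w=L$ stores $O(D)$ losses and has the following guarantee. For every oblivious sequence of convex losses and every $\rho$ with $\mathrm{KL}(\rho\|\pi)\le D$,*
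$$\mathbb E\,\mathrm{Reg}(\rho)\le KD+4=O(D\log T).$$

Section 4 derives the theorem from a one-round inequality proved in Appendix B.

**Corollary 3.** *Suppose that $\Theta$ is bounded and $\sup f_t-\inf f_t\le G$ for all $t$, where $G\ge1$. With the uniform prior and $D=d\log(2GT)$, TAPIR stores $O(d\log(GT))$ losses and satisfies*
$$\mathbb E\,\mathrm{Reg}(u)=O(d\log(GT)\log T)\qquad\text{for every }u\in\Theta.$$

For example, let $P(y\mid x,u)\propto e^{\langle u,\varphi(x,y)\rangle}$ with $\|\varphi\|_2\le1$ and $\|u\|_2<B$, where $B\ge1$. Then $G=4B$ is valid. The regret is $O(d\log(BT)\log T)$, whatever the number or structure of the labels.

**Memory.** Up to a constant, $F$ is a linear function plus a positive combination of the buffered losses. The state therefore consists of at most $n$ examples, one weight per example, and one vector in $\mathbb R^d$. This bound holds on every run.

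### 3.1 Extension to High Probability and Sampling

Clipped-TAPIR makes two changes. First, when $\sigma_t>0$ it uses the penalty
$$\phi_t=\big(\gamma_{\{h_t\le\sigma_t\},\,c_t}-1\big)_+ .\tag{4}$$
This function grows only linearly, and is described by $f_t$ and $O(d)$ numbers. Second, it mixes $O(\log T)$ copies of the algorithm started at different times. Appendix C specifies the schedule.

**Theorem 4.** *Let $\delta\in(0,1)$. Clipped-TAPIR stores $O\big(D\sqrt{\log(d+1)}\,\log^2T\,\log(T/\delta)\big)$ losses. For every adaptive adversary and every fixed $\rho$ with $\mathrm{KL}(\rho\|\pi)\le D$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\rho)\le2KD=O(D\log T).$$

The confidence level affects only the memory. We can therefore also compete with a parameter chosen after the game.

**Corollary 5.** *Under the boundedness assumptions of Corollary 3, Clipped-TAPIR can be tuned to store $\tilde O(d^2)$ losses and guarantee*
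$$\sup_{u\in\Theta}\mathrm{Reg}(u)=O(d\log(GT)\log T)$$
*with probability at least $1-\delta$ against every adaptive adversary.*

**Theorem 6.** *There is a version of Clipped-TAPIR that accesses its tempered posteriors only through independent draws. It satisfies Theorem 4 with regret and memory multiplied by $O(\log(d+1))$. An update uses $O(d\log T\log^2(T/\delta))$ draws, and a sample from $\nu_t$ uses $O(d\log^2T)$ draws.*

**Runtime.** Each draw comes from a log-concave density specified by the prior, a linear function and $\tilde O(D)$ stored terms. Standard log-concave samplers (Lovász and Vempala, 2007) can therefore be applied without revisiting the history. We state Theorem 6 for exact draws and do not analyze finite precision. The prediction $\nu_t$ is provided as a sampler.

## 4 Overview of the Analysis

**Intuition for the regret bound.** We use the potential
$$\Psi(F)=-K\log\pi(e^{-F/K}).$$
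Consider a small round, and let $s^2$ be the variance of $\ell_t$ under $q_t$. Adding the tangent increases $\Psi$ by at least $\ell_t(m_t)-s^2/K$. By (1), this is also what the learner pays for the tangent, up to $O(1/T)$.

The remainder affects the two sides differently. It is at least $\sigma_t$ on a constant fraction of $q_t$, so the sampled penalty increases $\Psi$ by $\Omega(\sigma_t)$ in expectation. On the contracted set in (1), convexity makes the remainder only $O(\lambda\sigma_t)$. The difference is negative regret of order $\sigma_t$, which amounts to $\Omega(w)$ for each stored example.

To make this precise, fix $\rho$ and define, in small rounds,
$$\alpha_t=\frac{w_t}{80}\Big(\frac{p_t}2-\xi_t\Big),\qquad \beta_t=(\xi_t-2p_t)\,w_t\,\rho(\phi_t).$$
In large rounds, set both to zero. Given everything that precedes the coin $\xi_t$, both have nonpositive mean. The next two lemmas hold for either choice of penalty.

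**Lemma 7.** *If $F$ is the surrogate at the start of round $t$, then*
$$\mathrm{mix}(\nu_t,f_t)\le\Psi(F+\hat f_t)-\Psi(F)-\frac w{80}\,\xi_t+\alpha_t+\frac4T.$$
*If $\rho(f_t)$ is finite, then also $\rho(\hat f_t)\le\rho(f_t)+\beta_t$.*

**Bounding the memory.** The capacity $n$ is chosen so that a full buffer pays for the complexity term $KD$ of its epoch.

**Lemma 8.** *Suppose that $\mathrm{KL}(\rho\|\pi)\le D$ and that all $\rho(f_t)$ are finite. On every run and for every $j\le T$,*
$$\sum_{t\le j}\big(\mathrm{mix}(\nu_t,f_t)-\rho(f_t)\big)\le KD-K\,\mathrm{KL}(\rho\|q_{j+1})+4+\sum_{t\le j}(\alpha_t+\beta_t).$$

*Proof.* For $q_F\propto\pi e^{-F/K}$, the definition of relative entropy gives
$$\Psi(F)=\rho(F)+K\,\mathrm{KL}(\rho\|\pi)-K\,\mathrm{KL}(\rho\|q_F).\tag{5}$$
Sum the first inequality of Lemma 7. Within an epoch, the potential differences telescope to $\Psi(F)$, where $F$ is the sum of that epoch's surrogates.

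In an epoch ended by a reset, $\Psi(F)\le\rho(F)+KD$. The terms $-w\xi_t/80$ sum to $-wn/80\le-KD$, so the net contribution is at most $\rho(F)$.

In the remaining epoch, which may be empty, (5) gives $\Psi(F)\le\rho(F)+KD-K\,\mathrm{KL}(\rho\|q_{j+1})$. Add the epochs and use $\rho(\hat f_t)\le\rho(f_t)+\beta_t$. ∎

*Proof of Theorem 2.* Take $K=O(L)$ from Lemma 9 below. Then $n=\lceil80KD/L\rceil=O(D)$. The exact version has finitely many runs on a fixed loss sequence, so we may take expectations in Lemma 8 with $j=T$. The terms $\alpha_t$ and $\beta_t$ have nonpositive means. ∎

**Comparison with BISONS and sketching.** The device of resetting once negative regret has paid for a whole epoch is due to Zimmert et al. (2022), building on Luo et al. (2018). Their negative term comes from a linear bias tied to a barrier. Ours comes from the convexity of the remainder.

Keeping gradients exactly while sampling curvature appears in Calandriello et al. (2017), and is related to online row sampling (Cohen et al., 2016). Those analyses show that the sample approximates a quadratic form. Here the buffer need not approximate the cumulative loss.

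## 5 Construction of cores

A core must stay inside any given convex set of large measure, except with polynomially small probability. It must also retain variance in every direction. We obtain one by localizing $q$ for a short time and taking the resulting random barycenter. The facts (F1)–(F3) used below are stated in Appendix A.

**Lemma 9.** *Every log-concave density has a $K$-core with $K=10^4\lambda^{-2}L$.*

*Proof.* Definition 1 is affine invariant, so assume that $q$ has mean zero and identity covariance.

We use the stochastic localization process of Eldan (2013, Section 2). This is a process $(q^\tau)_{\tau\ge0}$ of log-concave probability densities on $\Theta$, with $q^0=q$, means $m^\tau$ and invertible covariances $\Sigma^\tau$. For a standard Brownian motion $W$, it satisfies
$$dq^\tau(u)=q^\tau(u)\,\big\langle(\Sigma^\tau)^{-1/2}(u-m^\tau),dW_\tau\big\rangle.$$
Consequently, for an indicator or a polynomial $\varphi$,
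$$d\,q^\tau(\varphi)=\big\langle\mathrm{Cov}_{q^\tau}\big(\varphi(U),(\Sigma^\tau)^{-1/2}U\big),\,dW_\tau\big\rangle.\tag{6}$$
By Cauchy–Schwarz, the squared norm of this coefficient is at most $\mathrm{Var}_{q^\tau}(\varphi)$.

Set $\tau_0=1/(2500L)$ and let $\mu$ be the law of $\lambda m^{\tau_0}$. Fix $C$ and $g$ as in Definition 1, and put $s=\|g\|_2$. Then $\lambda s\le5\lambda A\le L$. Recall that a continuous martingale started at zero, with quadratic variation at most $v$, reaches $x>0$ with probability at most $e^{-x^2/(2v)}$.

*The barycenter lies in $C$.* The martingale $q^\tau(C)$ starts at a value of at least $0.8$, and its quadratic variation grows at rate at most $1/4$. Hence
$$\Pr[q^{\tau_0}(C)\le0.65]\le e^{-0.045/\tau_0}\le e^{-6L}.$$
Since $0.65>1-1/e$, Lemma 11(a) gives $m^{\tau_0}\in C$ outside this event. This proves (1) when $g=0$, so assume $s>0$.

*The variance persists.* Let $Z_\tau=\langle g,m^\tau\rangle$ and $v_\tau=g^\top\Sigma^\tau g$. By (6), $d[Z]_\tau=v_\tau\,d\tau$. Apply (6) to $\langle g,U\rangle^2$ and subtract $d(Z_\tau^2)$ to obtain
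$$dv_\tau=v_\tau\langle b_\tau,dW_\tau\rangle-v_\tau\,d\tau,$$
where
$$b_\tau=v_\tau^{-1}\,\mathrm{Cov}_{q^\tau}\big(\langle g,U-m^\tau\rangle^2,(\Sigma^\tau)^{-1/2}U\big).$$
The fourth-moment bound from (F2) gives $\|b_\tau\|_2^2\le24e<66$. Thus $\log v_\tau$ has drift of magnitude at most $34$, and its quadratic variation grows at rate at most $66$.

For $v_\tau$ to leave $(s^2/2,2s^2)$ by time $\tau_0$, the martingale part of $\log v_\tau$ must move by at least $\log2-34\tau_0>0.6$. This has probability at most $2e^{-0.36/(132\tau_0)}\le2e^{-6L}$.

*The exponential moment.* Let $\mathcal G$ be the event that $m^{\tau_0}\in C$ and that $v_\tau$ stays in this interval up to time $\tau_0$. Then $\Pr[\mathcal G^c]\le3e^{-6L}$. Let $\zeta$ be the minimum of $\tau_0$ and the exit time, and put
$$\mathcal E=\exp\big(\lambda Z_\zeta-\lambda^2[Z]_\zeta/2\big).$$
Since $[Z]_\zeta\le2s^2\tau_0$, we have $\mathbb E\mathcal E=1$ and $\mathbb E\mathcal E^2\le e^{2\lambda^2s^2\tau_0}\le e^{2L}$. On $\mathcal G$ we have $\zeta=\tau_0$ and $[Z]_\zeta\ge s^2\tau_0/2$. By Cauchy–Schwarz, the left side of (1) is at least
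$$\mathbb E\big[e^{\lambda Z_{\tau_0}}\mathbf 1_{\mathcal G}\big]\ge e^{\lambda^2s^2\tau_0/4}\big(1-\mathbb E[\mathcal E\mathbf 1_{\mathcal G^c}]\big)\ge e^{s^2/K}\big(1-\sqrt3\,e^{-2L}\big).$$
Finally, $\sqrt3\,e^{-2L}\le1/T$. ∎

If we accept a logarithmic dependence on the dimension, a weighted average of samples is enough. The proof is in Appendix D.

**Lemma 10.** *There is $K=O(\log(d+1)\log T)$ such that, for every log-concave density $q$, the law of a fixed convex combination of $O(d\log^2T)$ independent draws from $q$ is a $K$-core of $q$.*

## 6 Conclusion

For every log-concave model, the worst-case regret bound of the Bayesian mixture can be attained up to a factor $O(\log T)$, with a number of stored examples proportional to that bound. The result needs only convexity of the losses, and it extends to adaptive adversaries. We have not shown that the extra factor or the buffer size is optimal. The constants in our analysis are large, and a practical version would need sharper ones.

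## Appendix A. Log-concave measures: Preliminaries

Linear images and independent sums of log-concave random vectors are log-concave. A random vector is *isotropic* if it has mean zero and identity covariance. We use three published facts about an isotropic log-concave vector $X$. The first two are in Lovász and Vempala (2007, Section 5).

**(F1)** In one dimension, $\Pr[X\ge0]\ge1/e$ and the density is at most $1$. Hence $\Pr[X>x]\ge1/e-x$ for $x\ge0$.

**(F2)** In dimension $d$, $\Pr[\|X\|_2>x\sqrt d]\le e^{1-x}$.

**(F3)** There is $\psi=O(\sqrt{\log(d+1)})$, with $\psi\ge1$, such that every $1$-Lipschitz function $\varphi$ satisfies
$$\mathbb E\exp\big((\varphi(X)-\operatorname{med}\varphi(X))/\psi\big)\le2.$$
This combines the bound of Klartag (2023) on the Poincaré constant with the concentration inequality of Gromov and Milman (1983). It is not used for Theorem 2.

In one dimension, (F2) gives $\mathbb E|X|^k\le e\,k!$. For $|\theta|\le1/10$, it follows that
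$$\big|\mathbb Ee^{\theta X}-1-\theta^2/2\big|\le\frac{e|\theta|^3}{1-|\theta|}\le0.31\,\theta^2,$$
and therefore
$$e^{\theta^2/8}\le\mathbb Ee^{\theta X}\le1+\theta^2.\tag{7}$$

**Lemma 11.** *Let $q$ be a log-concave density with mean $m$, and let $C$ be convex.*

*(a) If $q(C)>1-1/e$, then $m\in C$.*

*(b) If $q(C)\ge4/5$, then $C$ contains every $y$ with $\|y-m\|_q\le1/8$.*

*(c) If $q(C)\ge4/5$ and $\|c-m\|_q\le1/40$, then $\gamma=\gamma_{C,c}$ is $10$-Lipschitz for $\|\cdot\|_q$, and $q(e^{\gamma/(10\psi)})\le e$.*

*Proof.* If $y\notin C$, some $g\ne0$ satisfies $\langle g,u-y\rangle\le0$ for all $u\in C$. Applying (F1) in direction $g$ gives $1-q(C)\ge1/e-\|y-m\|_q$. This proves (a). It also proves (b), since $1/e-1/8>1/5$.

In (c), part (b) shows that $C$ contains the ball of radius $1/10$ about $c$. The gauge is sublinear in $u-c$, so it is $10$-Lipschitz. It is at most $1$ on $C$, so its median is at most $1$. By (F3), $q(e^{\gamma/(10\psi)})\le2e^{1/10}\le e$. ∎

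## Appendix B. TAPIR detailed analysis

Fix a round and drop the index $t$. Let $q$ have mean $m$ and covariance $\Sigma$, and let $U\sim q$. For convex $\varphi$, write
$$\Delta(\varphi)=\Psi(F+\varphi)-\Psi(F)=-K\log q(e^{-\varphi/K}).$$
These quantities are finite because convex functions have affine minorants.

In a small round, let $s^2=g^\top\Sigma g$ and write $\langle g,U-m\rangle=sX$, where $X$ is a standardized linear function of $U$. Define
$$C=\{u\in\Theta:\ h((c+u)/2)\le\sigma\}.$$
This set is convex, and $q(C)\ge4/5$ by (2). Since $h$ is convex and $h(c)=0$,
$$h(c+r(u-c))\le r\,h(u)\qquad(u\in\Theta,\ 0\le r\le1).\tag{8}$$

### B.1 Auxiliary Lemmas

**Lemma 12.** *In a small round, $s\le5A$ and $\sigma\le14A$. In particular, $s/K\le1/20$ and $w_t\le K$.*

*Proof.* As $\|c-m\|_q\le1/20$,
$$f(U)-f(c)\ge\langle g,U-c\rangle\ge s(X-1/20).$$
If $s>5A$, then (F1) gives $z\ge\Pr[X>1/4]\ge1/e-1/4>0.04$. This is impossible in a small round.

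By Chebyshev's inequality, with probability at least $0.92$ we have both $f(U)-f(c)\le A$ and $X\ge-5$. On this event $h(U)\le A+5.05s\le28A$, so $h((c+U)/2)\le14A$ by (8). The first inequality in (2) now forces $\sigma\le14A$. The last two claims follow from $K\ge100A$. ∎

**Lemma 13.** *In a small round with $\sigma>0$, both penalties are convex and satisfy $0\le\sigma\phi\le h$ and $q\{\phi\ge1\}\ge1/10$. The penalty (4) also satisfies*
$$\rho(\phi)\le20\psi\big(1+\mathrm{KL}(\rho\|q)\big)\qquad\text{for every }\rho.$$

*Proof.* For $\phi=h/\sigma$, the claims follow from (2) and (8).

For (4), let $\gamma$ be the gauge of $\{h\le\sigma\}$ about $c$, which is convex. If $1\le r<\gamma(u)$, then $\sigma<h(c+(u-c)/r)\le h(u)/r$. Hence $h(u)\ge\sigma\gamma(u)$ whenever $\gamma(u)>1$, which proves $\sigma\phi\le h$.

Suppose that $h((c+u)/2)\ge\sigma$ and $r<2$. By (8), the point $c+(u-c)/r$ either lies outside $\Theta$ or has $h\ge2\sigma/r>\sigma$. So $\gamma(u)\ge2$, and (2) gives $q\{\phi\ge1\}\ge1/10$.

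Finally, $\{h\le\sigma\}$ contains $c+(C-c)/2$, so $\phi\le2\gamma_{C,c}$. Apply the Donsker–Varadhan inequality $\rho(\varphi)\le\mathrm{KL}(\rho\|q)+\log q(e^\varphi)$ to $\varphi=\phi/(20\psi)$, and use Lemma 11(c). ∎

**Lemma 14.** *In a small round, $h\le4\lambda\sigma$ on $m+\lambda(C-m)$.*

*Proof.* Let $v=m+\lambda(y-m)$ with $y\in C$, and put $y'=c+\frac{1-\lambda}{\lambda}(m-c)$. Then
$$\|y'-m\|_q=\frac{1-2\lambda}{\lambda}\,\|m-c\|_q\le\frac18,$$
so $y'\in C$ by Lemma 11(b). Thus $\bar y=(y+y')/2\in C$. Since $v=c+4\lambda\big(\frac{c+\bar y}2-c\big)$, the claim follows from (8). ∎

### B.2 Main proofs

**Proof of Lemma 7.**

*Large rounds.* Let $b=\min\{f(c),\mathrm{mix}(q,f)\}$. The prediction gives weight $1/(2T)$ to each of $\delta_c$ and $q$, so $\mathrm{mix}(\nu,f)\le b+L$.

On $\{f>f(c)+A\}$ we have $e^{(b-f)/K}\le e^{-A/K}\le1-A/(2K)$. Elsewhere, use $y^{1/K}\le1+y/K$ with $y=e^{b-f}$, noting that $q(e^{b-f})\le1$. This gives
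$$q(e^{(b-f)/K})\le1-\frac{zA}{2K}+\frac1K.$$
Since $z\ge0.02$ and $L\ge1$,
$$\Delta(f)\ge b+zA/2-1\ge b+2L.$$
Therefore $\mathrm{mix}(\nu,f)\le\Delta(f)-L$, which implies the first claim because $w\le L$. The second claim holds because $\hat f=f$.

*Small rounds: the learner's loss.* By Lemma 12, we may apply (1) to $C$ and $-g$. Together with Lemma 14, it gives
$$\nu(e^{-f})\ge\Big(1-\frac1T\Big)\int_{m+\lambda(C-m)}e^{-\ell-h}\,d\mu\ge\Big(1-\frac1T\Big)^2e^{-\ell(m)+s^2/K-4\lambda\sigma}.$$
We have $4\lambda\sigma=pw_t/256\le pw_t/160$ and $-2\log(1-1/T)\le4/T$. Hence
$$\mathrm{mix}(\nu,f)\le\ell(m)-\frac{s^2}K+\frac{pw_t}{160}+\frac4T.\tag{9}$$

*Small rounds: the potential.* Put $\theta=-s/K$, so that $|\theta|\le1/20$. By (7),
$$\Delta(\ell)=\ell(m)-K\log\mathbb Ee^{\theta X}\ge\ell(m)-s^2/K.$$
Suppose that $\xi=1$, which requires $\sigma>0$. Let $q'\propto q\,e^{-\ell/K}$. Again by (7),
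$$\chi^2(q'\|q)=\frac{\mathbb Ee^{2\theta X}}{(\mathbb Ee^{\theta X})^2}-1\le4\theta^2.$$
The total variation distance between $q'$ and $q$ is at most $\frac12\sqrt{\chi^2(q'\|q)}\le1/20$. Lemma 13 then gives $q'\{\phi\ge1\}\ge1/20$. Since $\phi\ge0$ and $w_t\le K$,
$$\Delta(\ell+w_t\phi)-\Delta(\ell)=-K\log q'(e^{-w_t\phi/K})\ge\frac K{20}\big(1-e^{-w_t/K}\big)\ge\frac{w_t}{40}.$$
For either value of $\xi$, we have shown
$$\Delta(\hat f)\ge\ell(m)-\frac{s^2}K+\frac{\xi w_t}{40}.\tag{10}$$

Subtracting (10) from (9) gives
$$\mathrm{mix}(\nu,f)-\Delta(\hat f)\le\alpha-\frac{\xi w_t}{80}+\frac4T.$$
The first claim follows because $w_t\ge w$. For the second, $h\ge\sigma\phi=2pw_t\phi$, so
$$\hat f-f=\xi w_t\phi-h\le(\xi-2p)w_t\phi.\qquad∎$$

**Proof of Corollary 3.** Let $\varepsilon=1/(2GT)$, and let $\rho_u$ be uniform on $\Theta_u=(1-\varepsilon)u+\varepsilon\Theta$. Then $\mathrm{KL}(\rho_u\|\pi)=d\log(1/\varepsilon)=D$. By convexity, $f_t\le f_t(u)+\varepsilon G$ on $\Theta_u$. Hence $\mathrm{Reg}(u)\le\mathrm{Reg}(\rho_u)+1/2$, and Theorem 2 applies. ∎

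## Appendix C. Clipped-TAPIR

Set
$$H=\lceil\log_2T\rceil+1,\qquad \Lambda=\log(4T/\delta),\qquad M=2HD,\qquad w=\frac{L}{80\psi H\Lambda}.$$

We combine copies of Algorithm 1, run with penalty (4), on a dyadic schedule of the kind used by Hazan and Seshadhri (2009) and György et al. (2012). Copy $i$ starts in round $i$. Copy $1$ runs to the end. For $i>1$, copy $i$ runs for $2^{k(i)}$ rounds or until round $T$, where $2^{k(i)}$ is the largest power of two dividing $i-1$.

The value $k(i)$ lies in $\{0,\dots,H-2\}$, and copies with the same value have disjoint lifetimes. At most $H$ copies are therefore active at once.

Let $\nu_{t,i}$ be the prediction of copy $i$. The combined algorithm plays $\nu_t=\sum_i\omega_{t,i}\nu_{t,i}$, starting from $\omega_{1,1}=1$. After round $t$, it forms the probability vector
$$\omega'_{t,i}=\omega_{t,i}\,e^{\mathrm{mix}(\nu_t,f_t)-\mathrm{mix}(\nu_{t,i},f_t)}.$$
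Each surviving copy receives weight $(1-1/T)\omega'_{t,i}$. The new copy receives the rest, which is at least $1/T$. Since $\omega'_{j,i}\le1$ and $(1-1/T)^{T-1}\ge1/e$, every round $j$ in the lifetime of copy $i$ satisfies
$$\sum_{t=i}^j\big(\mathrm{mix}(\nu_t,f_t)-\mathrm{mix}(\nu_{t,i},f_t)\big)\le\log T+1\le2L.\tag{11}$$

**Proof of Theorem 4.** Use the cores of Lemma 9. The copies together store at most $H\lceil80KD/w\rceil$ losses, which is the stated memory bound.

*One copy.* Fix $\rho$ and a copy, and write $J_t=\mathrm{KL}(\rho\|q_t)$ for that copy's tempered posterior. The downward bias in (3) yields one-sided concentration, as in Neu (2015).

If $p_t=1$, then $\alpha_t,\beta_t\le0$, so we may omit these rounds. In the other small rounds, $w_t=w$. If also $J_t\le M$, Lemma 13 gives
$$w\,\rho(\phi_t)\le40\psi wM=LD/\Lambda.$$
For $\xi\sim\mathrm{Bernoulli}(p)$ and $x\in[0,1]$,
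$$\mathbb Ee^{p/2-\xi}\le e^{p/2-p(1-1/e)}\le1,\qquad \mathbb Ee^{(\xi-2p)x}\le e^{p(e^x-1-2x)}\le1.$$
The coin $\xi_t$ is tossed after $f_t$, $p_t$ and $\phi_t$ are determined. Ville's inequality for nonnegative supermartingales therefore applies against adaptive adversaries. With probability at least $1-2e^{-\Lambda}$, simultaneously for all $j$,
$$\sum_{t\le j}\alpha_t\le\frac{w\Lambda}{80}\le L,\qquad \sum_{t\le j}\beta_t\mathbf 1\{J_t\le M\}\le LD.\tag{12}$$
By a union bound, (12) holds for all copies with probability at least $1-\delta/2$. We work on this event.

Suppose that copy $i$ has $J_t\le M$ for all $t\in[i,j]$. By Lemma 8, (11) and (12), the regret of the combined algorithm on $[i,j]$ is at most
$$KD-KJ_{j+1}+4+L+LD+2L\ \le\ 2KD-KJ_{j+1}.\tag{13}$$

*Partition of the horizon.* Split $[1,T]$ into consecutive segments as follows. A segment starting at $i$ follows copy $i$. It ends at the first $j$ for which that copy has $J_{j+1}>M$, and is then called an *escape*. If no such $j$ exists, it ends with the copy's lifetime. A new copy has $J_i\le D\le M$, so (13) applies to every segment.

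If the first segment is not an escape, it is the whole horizon, and the regret is at most $2KD$.

Otherwise, group each escape with the non-escape segments that immediately follow it. When copy $i$ expires before round $T$, the next segment starts at $i'=i+2^{k(i)}$, and $k(i')>k(i)$. Each group therefore has at most $H$ segments. By (13), its regret is at most $2HKD-KM=0$. ∎

**Proof of Corollary 5.** Use $\varepsilon$, $\Theta_u$ and $\rho_u$ from the proof of Corollary 3, and run the algorithm with failure probability $\delta\varepsilon^d$. It then stores $\tilde O(d^2)$ losses.

Call $u$ *bad* if $\mathrm{Reg}(\rho_u)>2KD$. By Theorem 4 and Fubini's theorem, the expected $\pi$-measure of the bad set is at most $\delta\varepsilon^d$. By Markov's inequality, its measure is less than $\varepsilon^d$ with probability at least $1-\delta$.

Every $\Theta_u$ has measure $\varepsilon^d$, so on this event it contains a point $u'$ that is not bad. Then
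$$\mathrm{Reg}(u)\le\mathrm{Reg}(u')+\tfrac12\le\mathrm{Reg}(\rho_{u'})+1\le2KD+1.\qquad∎$$

## Appendix D. Implementation by sampling

**Proof of Lemma 10.** Set
$$k=\lceil4L\rceil,\qquad r=\frac\lambda{60\psi},\qquad N=\Big\lceil d\Big(\frac{30(k+1)}\lambda\Big)^2\Big\rceil,\qquad K=\frac{8k}{r^2}.$$
Let $\bar U$ and $\bar U'$ be independent averages of $k$ and $N$ draws from $q$, respectively. Let $\mu$ be the law of $V=r\bar U+(1-r)\bar U'$.

Fix $C$ and $g$ as in Definition 1. Put $s^2=g^\top\Sigma g$, so that $\lambda s\le L$, and let $\gamma=\gamma_{C,m}$. Lemma 11(c), convexity and Chernoff's bound give
$$\Pr[\gamma(\bar U)>20\psi]\le e^{-k}.$$
The vector $\sqrt N\,\Sigma^{-1/2}(\bar U'-m)$ is isotropic and log-concave. By (F2), with probability at least $1-e^{-k}$,
$$\gamma(\bar U')\le10(k+1)\sqrt{d/N}\le\lambda/3.$$
Outside an event $\mathcal B$ of probability at most $2e^{-4L}$, we thus have $\gamma(V)\le2\lambda/3$, and so $V\in m+\lambda(C-m)$.

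The variable $Z=\langle g,V-m\rangle$ is a sum of independent, centered, log-concave terms. Their standard deviations are $rs/k$ or $(1-r)s/N$, both at most $1/240$. By (7),
$$\mathbb Ee^Z\ge e^{r^2s^2/(8k)}=e^{s^2/K},\qquad \mathbb Ee^{2Z}\le e^{4r^2s^2/k+4s^2/N}\le e^L.$$
Cauchy–Schwarz gives $\mathbb E[e^Z\mathbf 1_{\mathcal B}]\le\sqrt2\,e^{-3L/2}\le1/T$. The left side of (1) is therefore at least
$$e^{s^2/K}-\frac1T\ge\Big(1-\frac1T\Big)e^{s^2/K}.\qquad∎$$

**Proof of Theorem 6.** Use the cores of Lemma 10, and let $\eta=\delta/(6TH)$. In every round, each active copy makes three estimates from fresh draws.

1. It takes $c_t$ to be the average of $O(d\log^2(1/\eta))$ draws. By (F2), $\|c_t-m_t\|_{q_t}\le\lambda/8$ except with probability $\eta$.
2. After receiving $f_t$, it estimates $z_t$ from $O(\log(1/\eta))$ draws and compares the estimate with $0.03$. By Hoeffding's inequality, the error is at most $0.01$ except with probability $\eta$.
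3. In a small round, it takes $\sigma_t$ to be the empirical $0.85$-quantile of $O(\log(1/\eta))$ draws of $h_t((c_t+U)/2)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (2) holds except with probability $\eta$.

All estimates meet the tolerances of Algorithm 1 with probability at least $1-\delta/2$.

Whether a round's estimates are accurate is determined before its coin is tossed. We can therefore omit inaccurate rounds from the two supermartingales behind (12), whose total failure probability remains at most $\delta/2$. On the intersection of the two events, the proof of Theorem 4 applies with the value of $K$ from Lemma 10.

Summing over at most $H$ active copies gives the number of draws per update. To sample from $\nu_t$, choose a copy and one of its three components. This takes at most $N+k=O(d\log^2T)$ draws. ∎
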